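\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Unseen Events of a Maximum Entropy Distribution:
Near-Optimal Estimates via Reduction to a Gaussian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A maximum entropy model assigns probabilities to combinations of items that have never been observed. How large must a sample be before such probabilities can be trusted up to a small \emph{relative} error? Pagh and St\"ockel studied this question for three items. We answer it, up to logarithmic factors, for arbitrary features on a finite set of $N$ transactions, assuming that the samples come from a strictly positive maximum entropy distribution for those features.

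The answer is given by the maximum leverage $L$ of the distribution.
1)~Given $L$, a sample of size $L\varepsilon^{-2}\,\mathrm{polylog}(L,\log N,1/\varepsilon)$ suffices to estimate the probability of any fixed event, however rare, within a factor $1\pm\varepsilon$.
2)~For $L\ge2$ and small $\varepsilon$, order $L\varepsilon^{-2}$ samples are necessary for some event, near every such distribution.
3)~Fitting maximum entropy to the observed frequencies does not attain this bound. With $d$ features it can fail at sample sizes of order $L\sqrt d$.

The upper bound follows from a stronger statement. The sample can be converted, up to small total variation error, into one Gaussian observation of the unknown natural parameter, with only a polylogarithmic loss of information. No bound on the size of the parameter is needed. The results concern the number of samples, not running time.
\end{abstract}

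\section{Introduction}

Association rules that involve many items, or rare ones, usually have no support in the available data. A standard remedy is to measure the frequencies of a few small itemsets and to read all other probabilities from the maximum entropy (maxent) distribution with those frequencies. This leads to the following task:
\emph{Transactions are known to follow the maxent distribution determined by their pair frequencies. How many must we see in order to estimate, within $10\%$, the probability of a combination that occurs in none of them?}

Pagh and St\"ockel~\cite{PS} treated three items. They showed that the maxent probability of a rare triple is close to a monomial in the probabilities of the other seven outcomes, so that it inherits their relative accuracy. The sample size then has nothing to do with how rare the triple is.

With many items there is a new difficulty. An extrapolated probability is a nonlinear function of a large number of noisy frequencies. Each of them contributes a small bias, and the total bias can far exceed the standard deviation. In this paper we remove this bias in every maxent model, at a polylogarithmic cost.

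\subsection{Motivating examples}\label{sec:examples}

{\bf Three items.}
Take all singleton and pair frequencies of three items, and let $p_{(2)}$ be the second smallest of the eight outcome probabilities. The leverage is within a constant factor of $1/p_{(2)}$. So seven of the eight outcomes must be seen, and the last one may be arbitrarily rare. This is the setting of~\cite{PS}.

{\bf Many items.}
Take all singleton and pair frequencies of $k$ items, with all $2^k$ transactions allowed. Suppose that the unknown interaction graph has bounded chromatic number, and that the probability of each item given the others is bounded away from $0$ and $1$. This permits strong long-range correlations. The leverage is $\Theta(k^2)$. Hence $k^2\,\mathrm{polylog}(k)$ samples give the confidence of any fixed association rule within $10\%$, even if its support is exponentially small. The standard guarantee for the fitted maxent distribution asks for order $k^4$ samples.

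The leverages in both examples are computed in Section~\ref{sec:prel}.

\subsection{Our results}

{\bf Problem definition.}
Let $\Omega$ be a set of $N\ge2$ possible transactions, which we call \emph{cells}. Let $\phi:\Omega\to\R^d$ be a feature map whose values span $\R^d$, such that the space $\cV$ of functions $x\mapsto v\cdot\phi(x)$ contains the constants. Typically the features are indicators of itemsets. The \emph{model} consists of the probability distributions of the form
\[
p(x)=\exp(\theta\cdot\phi(x)),\qquad \theta\in\R^d .
\]
These are the strictly positive distributions that maximize entropy given their feature means. We observe independent samples from an unknown $p$ in the model. Put
\[
\Sigma=\E_p\,\phi\phi^{\top},\qquad
K(x)=\phi(x)^{\top}\Sigma^{-1}\phi(x),\qquad
L(p)=\max_{x\in\Omega}K(x).
\]
We call $L(p)$ the \emph{leverage} of $p$. It lies between $d$ and $1/\min_xp(x)$, and can be exponentially smaller than the latter. All constants hidden by $\cO(\cdot)$ in the theorems are absolute.

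{\bf Our contribution.}
The first result says that leverage is the only obstacle to estimating rare events.

\begin{theorem}\label{thm:events}
Let $\varepsilon,\delta\in(0,1/2)$, let $L,Q\ge1$ be integers, and put $\Lambda=\log\bigl(L\log(3NQ)/(\varepsilon\delta)\bigr)$. There is a randomized estimator that takes
\[
\cO\bigl(L\varepsilon^{-2}\log(Q/\delta)\,\Lambda^2+L\Lambda^4\bigr)
\]
samples and returns $\hat p:\Omega\to(0,\infty)$ with the following property. For every $p$ in the model with $L(p)\le L$ and any $Q$ events fixed in advance, with probability at least $1-\delta$ each of these events $E$ satisfies
\[
\sum_{x\in E}\hat p(x)\in\bigl[(1-\varepsilon)\,p(E),\,(1+\varepsilon)\,p(E)\bigr].
\]
\end{theorem}

The confidence of a rule is a ratio of two such probabilities. Taking the $Q=N$ single cells gives all events simultaneously. For fixed $Q$ the number of cells enters only through $\log\log N$. When the features include all single items we have $N\le2^d\le2^L$, so $N$ disappears from the bound.

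Theorem~\ref{thm:events} is a consequence of our main result, which reduces every maxent model to a Gaussian location problem.

\begin{theorem}\label{thm:gauss}
Let $\delta\in(0,1/2)$, let $m\ge L\ge 1$ be integers, and put $\Lambda=\log(m\log(3N)/\delta)$. There is a randomized procedure that takes $\cO(m\Lambda^2+L\Lambda^4)$ samples and returns a vector $Z$ and a positive definite matrix $C$ with the following property. For every $p=e^{\theta\cdot\phi}$ in the model with $L(p)\le L$, with probability at least $1-\delta$ over $C$,
\[
C\preceq\frac{\Sigma^{-1}}{m}
\qquad\text{and}\qquad
d_{\mathrm{TV}}\bigl(\mathrm{Law}(Z\mid C),\,\cN(\theta,C)\bigr)\le\delta .
\]
\end{theorem}

The Gaussian is centered at $\theta$ itself, and the approximation holds in all $d$ dimensions jointly. For comparison, the Fisher information of $m$ samples is at most $m\Sigma$.

For a fixed number of events, Theorem~\ref{thm:events} is tight up to its logarithmic factors at each individual distribution.

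\begin{theorem}\label{thm:lower}
Let $p$ be in the model with $L(p)\ge2$, and let $0<\varepsilon\le1/16$. There are a cell $x_0$ and a distribution $p'$ in the model, with $L(p')\le2L(p)$, such that estimating the probability of $x_0$ within a factor $1\pm\varepsilon$, with success probability $2/3$ under both $p$ and $p'$, takes at least $(L(p)-1)/(72\varepsilon^2)$ samples.
\end{theorem}

The \emph{plug-in} estimate is the maxent distribution on $\Omega$ with the observed feature means. It can miss the bound by a polynomial factor.

\begin{theorem}\label{thm:plugin}
For each $d=4^j$, $j\ge1$, there are a set $\Omega$ of $d+1$ transactions over $d-1$ items, with the constant and the single items as features, a distribution $p$ in the model with $L(p)\le2d$, and a cell $*$, such that the following holds. Uniformly over $d\log^2d\le n\le d^{3/2}$, with probability $1-o(1)$ as $d\to\infty$, the plug-in estimate of $p(*)$ from $n$ samples is at most
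$\exp\bigl(1-d^{3/2}/(10n)\bigr)\,p(*)$.
\end{theorem}

On this instance Theorem~\ref{thm:events} needs $\cO(d\log^4d)$ samples for constant accuracy.

{\bf Scope.}
The data must follow the model. We prove nothing about estimating the maxent approximation of an arbitrary distribution. Our procedure enumerates cells and evaluates $d$-dimensional integrals, and we make no claim about its running time. We have not optimized the logarithms.

{\bf Overview.}
Section~\ref{sec:prel} collects facts about leverage and Gaussian entropy. Section~\ref{sec:relax} turns samples and a rough reference distribution into a nearly Gaussian estimate. Section~\ref{sec:cover} turns such an estimate into a better reference, and Section~\ref{sec:main} alternates the two. The lower bounds are in Section~\ref{sec:lower}.

\subsection{Related work}

Maximum entropy inference goes back to Jaynes~\cite{Jaynes}. It was applied to itemsets by Meo~\cite{Meo} and by Pavlov, Mannila and Smyth~\cite{PMS}, and Tatti~\cite{Tatti} showed that answering queries is computationally hard in general. The plug-in estimate is the maximum likelihood estimate in a log-linear model. Fienberg and Rinaldo~\cite{FR} describe when it is strictly positive. Straszak and Vishnoi~\cite{SV} prove that it is stable in total variation, which does not control the relative error of a rare event.

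Portnoy~\cite{Portnoy} found that bias can spoil the normal approximation of maximum likelihood in exponential families unless $d^2/n\to0$. Lin et al.~\cite{Lin} reach $n\approx d^{3/2}$ with the jackknife, under smoothness and tail conditions. Koltchinskii and Li~\cite{KL} and Chang and Kuchibhotla~\cite{CK} reach nearly linear sample sizes by Taylor expansions of high order. For the saturated model with comparable cell probabilities, a Gaussian approximation of the whole experiment was given by Carter~\cite{Carter}.

{\bf Comparisons.}
In the norm defined by $\Sigma^{-1}$, the observed feature means have error about $\sqrt{d/n}$. The map from means to $\theta$ can have a singularity at distance about $L^{-1/2}$ from the truth. The self-concordance analysis of the plug-in estimate~\cite{Bach,OB} therefore asks for $n\gtrsim Ld$. So do the expansions of~\cite{KL,CK} when used in this norm, since they need smoothness on a ball that contains a pilot estimate. We replace the factor $d$ by logarithms, and we know of no earlier result that does so for general features.

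Several of our tools are borrowed. Reading an unknown temperature from an auxiliary variable that exchanges energy with a system is the idea of Creutz's demon~\cite{Creutz}, and a similar cancellation drives the exchange algorithm~\cite{MGM}. Markov chains that are driven by data and have a known invariant law around the unknown parameter were developed for rating systems~\cite{BM,Urnings}. Lemma~\ref{lem:lines} is a case of the entropic Brascamp--Lieb inequality~\cite{CCE}, and Lemma~\ref{lem:mlsi} applies a criterion of Caputo, Dai Pra and Posta~\cite{CDP}. Section~\ref{sec:cover} uses the Soft-Bayes update~\cite{OLL} with a PAC-Bayesian comparison~\cite{Catoni}. What we add is a chain whose convergence takes only logarithmic time in the dimension, and the alternation that starts it without any bound on $\theta$.

\section{Frequency estimates of unseen events}

\subsection{Preliminaries}\label{sec:prel}

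{\bf Leverage.}
By Cauchy--Schwarz,
\begin{equation}\label{eq:var}
K(x)=\max\{f(x)^2: f\in\cV,\ \E_pf^2=1\}.
\end{equation}
Thus $K(x)\le1/p(x)$. Also $\E_pK=d$, so $L(p)\ge d$.

For three items put $w_x=1/p(x)$. The orthogonal complement of $\cV$ in $L^2(p)$ is spanned by $x\mapsto(-1)^{|x|}w_x$, so $K(x)=w_x-w_x^2/\sum_yw_y$. This lies between $\frac12$ and $1$ times $\min(w_x,\sum_{y\ne x}w_y)$. Hence $1/(2p_{(2)})\le L(p)\le7/p_{(2)}$.

For $k$ items, let the graph have $\chi$ color classes and let the conditional probabilities lie in $[\beta,1-\beta]$. Each $f\in\cV$ is a multilinear polynomial of degree at most two. Given all other items, those in a color class are independent with variances at least $\beta/2$. Expanding $f$ in the product orthonormal basis and summing over the classes gives $\E|\nabla f|^2\le(4\chi/\beta)\E f^2$. The same bound for each $\partial_if$ gives $\|\nabla^2f\|_F^2\le(4\chi/\beta)^2\E f^2$. For $X\sim p$ and any $x$, Taylor's formula gives $|f(x)|\le|f(X)|+\sqrt k\,|\nabla f(X)|+\frac k2\|\nabla^2f\|_F$. Taking expectations, $L(p)=\cO(\chi^2k^2/\beta^2)$.

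{\bf Entropy.}
We write $H(\nu\,|\,\mu)$ for relative entropy. We use its chain rule, its convexity, Pinsker's inequality, and the variational inequality $\E_\nu h\le H(\nu\,|\,\mu)+\log\E_\mu e^h$. Let $\gamma$ be the standard Gaussian measure. For $\nu=f\gamma$ and a unit vector $e$ put
\[
H(\nu)=H(\nu\,|\,\gamma),\qquad I(\nu)=\E_\nu|\nabla\log f|^2,\qquad I_e(\nu)=\E_\nu(\partial_e\log f)^2 .
\]
Let $\nu_t$ be the law of $e^{-t}z+\sqrt{1-e^{-2t}}\,g$ for independent $z\sim\nu$ and $g\sim\gamma$. For $t>0$ it has a smooth positive density.

\begin{fact}\label{fact}
The following are standard; see~\cite{BGL} for (a) and (b), \cite{Talagrand} for (c), and~\cite{Weissler} for (d).
\begin{enumerate}
\item[(a)] $H(\nu)\le I(\nu)/2$.
\item[(b)] If $H(\nu)<\infty$, then $H(\nu)-H(\nu_t)=\int_0^tI(\nu_s)\,ds$ and $H(\nu_t)\to0$ as $t\to\infty$. Also $I(\nu_t)\le e^{-2(t-s)}I(\nu_s)$ for $0<s\le t$.
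\item[(c)] There is a coupling of $z\sim\nu$ and $g\sim\gamma$ with $\E|z-g|^2\le2H(\nu)$.
\item[(d)] A probability density $w$ on a circle of length $a$ has entropy at most $\frac{a^2}{8\pi^2}\int (w')^2/w$ relative to the uniform distribution.
\end{enumerate}
\end{fact}

Integrating the last part of (b) shows that for $e^{2t}=1+\tau$,
\begin{equation}\label{eq:noise}
H(\nu_t)+\tfrac\tau2\,I(\nu_t)\le H(\nu).
\end{equation}
Let $\nu^e$ be the marginal of $\nu$ on $e^\perp$. Then $H_e(\nu)=H(\nu)-H(\nu^e)$ is the average relative entropy of $\nu$ on the lines parallel to $e$.

\begin{lemma}\label{lem:lines}
Let $e_x$ be unit vectors and $c_x\ge0$ weights with $\sum_xc_xe_xe_x^\top\succeq c\,\Id$. If $H(\nu)<\infty$, then $\sum_xc_xH_{e_x}(\nu)\ge cH(\nu)$.
\end{lemma}
\begin{proof}
The map $\nu\mapsto\nu_t$ commutes with taking marginals. The score of a marginal is the conditional expectation of the projected score, so $I(\nu_t^e)\le I(\nu_t)-I_e(\nu_t)$. By Fact~\ref{fact}(b), $H_e(\nu)\ge\int_0^\infty I_e(\nu_t)\,dt$. Now use $\sum_xc_xI_{e_x}\ge cI$ and Fact~\ref{fact}(b) again.\qed
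\end{proof}

We also need the Gaussian on a lattice. Let $0<a\le1$ and $\omega=e^{-1/a^2}$. Let $\bar g$ be the density of $u\bmod a$ for $u\sim\cN(0,1)$. Poisson summation gives
$a\bar g(\eta)=1+2\sum_{j\ge1}e^{-2\pi^2j^2/a^2}\cos(2\pi j\eta/a)$,
so $|\log(a\bar g)|\le\omega$. Let $\mu$ be the law of $u$ given $u\bmod a=\eta$. Then $\E_\mu e^{tu}=e^{t^2/2}\bar g(\eta-t)/\bar g(\eta)$. Consequently
\begin{equation}\label{eq:lattice}
\E_\mu e^{tu}\le e^{t^2/2+2\omega},\qquad
\mu\{|u|>|t|\}\le5e^{-t^2/2},\qquad
\log\frac1{\mu\{u\}}\le\frac{u^2}2+\frac2{a^2},
\end{equation}
the last for every lattice point $u$.

\begin{lemma}\label{lem:mod}
Let $\nu=f\gamma$ be a distribution on $\R$ with $f$ smooth and positive, and let $\bar\nu,\bar\gamma$ be the images of $\nu,\gamma$ modulo $a$. Then $H(\bar\nu\,|\,\bar\gamma)\le a^2I(\nu)+2\omega$.
\end{lemma}
\begin{proof}
Assume $I(\nu)<\infty$. Then $H(\nu)<\infty$ and $\nu$ has a finite second moment. Its Lebesgue density $w$ has the integrable derivative $(f'/f-u)w$. So the density $\bar w$ of $\eta=u\bmod a$ satisfies $\bar w'/\bar w=\E_\nu[f'/f-u\mid\eta]$.

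Let $H_\eta$ be the entropy of $\nu(\cdot\mid\eta)$ relative to $\mu$. The variational inequality and~\eqref{eq:lattice}, with $t=\E_\nu[u\mid\eta]$, give $\E_\nu[u\mid\eta]^2\le2H_\eta+4\omega$. Moreover $\E H_\eta\le H(\nu)\le I(\nu)/2$. Hence $\int(\bar w')^2/\bar w\le4I(\nu)+8\omega$. By Fact~\ref{fact}(d), the entropy of $\bar\nu$ relative to the uniform distribution is at most $a^2I(\nu)+\omega$. Replacing the uniform distribution by $\bar\gamma$ adds at most $\omega$.\qed
\end{proof}

\subsection{Estimation by births and deaths}\label{sec:relax}

{\bf High-level description.}
We keep a vector $Z$ and regard $Z\cdot\phi(x)$ as a guess of $\log p(x)$. When the data produces $x$, we add $C\phi(x)$ to $Z$. We subtract the same vector at a rate that we can compute from $Z$. These moves are in detailed balance with $\cN(\theta,C)$, although we do not know $\theta$.

Two things slow down convergence. First, the moves confine $Z$ to a coset of the group they generate. We repair this by adding a little Gaussian noise and enlarging $C$ to match. Second, a guess that is far too low recovers only at constant speed. We repair this by resetting the guess for an observed cell whenever it is far below a reference value $\log q(x)$. The remaining error depends only on the cells where $q$ is much too small.

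{\bf Parameters.}
Write $m^*$ for the number $m$ of Theorem~\ref{thm:gauss}, and let $M=\lceil A_0\Lambda\rceil$, where $\Lambda$ is as in that theorem and $A_0$ is a sufficiently large absolute constant. Each of $L$, $m^*$, $\log N$ and $1/\delta$ is at most $e^{M/A_0}$. In particular
\begin{equation}\label{eq:M}
M\ge16,\qquad e^M\ge16L,\qquad 576M+4\log^2N+4\le e^{M/2}.
\end{equation}
Until Section~\ref{sec:main} we assume that a matrix $S$ with $\Sigma/2\preceq S\preceq2\Sigma$ is given. Let $\theta_0$ be the parameter of the uniform distribution. For a strictly positive distribution $q$ on $\Omega$, not necessarily in the model, put
\[
G_x=\log\frac{p(x)}{q(x)},\qquad \Delta(q)=\sum_xp(x)\,G_x^2\,\one\{G_x>M\}.
\]
Call $x$ \emph{overrated} if $G_x<-M$. The overrated cells have $p$-mass at most $e^{-M}$.

{\bf The procedure.}
\textsc{Relax}$(q,m)$ takes an integer $m\ge100ML$ and sets
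\[
\alpha=\frac Lm,\qquad \kappa=\frac1{192NMm},\qquad \tau=64\alpha\kappa,\qquad J=\frac M\kappa .
\]
It reads the data as \emph{streams}, which are independent Poisson processes of rate $p(x)$, one for each cell $x$. It starts from $C=S^{-1}/(4m)$ and $Z\sim\cN(\theta_0,C)$, repeats the following round $J$ times, and returns $(Z,C)$.
\begin{enumerate}
\item Add an independent $\cN(0,\tau C)$ vector to $Z$, and multiply $C$ by $1+\tau$.
\item Choose $x\in\Omega$ uniformly at random. Put $v=C\phi(x)$, $a^2=v\cdot\phi(x)$, $r=\log q(x)$ and $W=[r-4M,\,4M-r]$. Let $\ell$ denote the current value of $Z\cdot\phi(x)$. Run the following moves for one unit of time, using the next unread unit of the stream of $x$.
\begin{itemize}
\item \emph{Birth.} At a point of the stream, if $\ell,\ell+a^2\in W$, add $v$ to $Z$.
\item \emph{Reset.} At a point of the stream, if $\ell\notin W$, add the integer multiple of $v$ that brings $\ell$ into $[r,r+a^2)$.
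\item \emph{Death.} While $\ell,\ell-a^2\in W$, subtract $v$ from $Z$ at rate $\exp(\ell-a^2/2)$.
\end{itemize}
\end{enumerate}
Since $\tau J=64\alpha M\le\log2$, at all times
\begin{equation}\label{eq:C}
\Sigma^{-1}/(8m)\preceq C\preceq\Sigma^{-1}/m,\qquad 0<a^2\le\alpha\le1/M .
\end{equation}

To produce the streams, put $t_0=3J/N=576M^2m$ and take $2t_0$ fresh samples. Keep a Poisson number of them, with mean $t_0$, and give them independent uniform times in $[0,t_0]$. The times given to copies of $x$ form the stream of $x$. The streams are treated as empty after $t_0$, and as entirely empty if the Poisson number exceeds $2t_0$.

We analyze the \emph{ideal} run, in which the streams are infinite and overrated cells are never reset. The two runs can be coupled to agree unless one of three things happens. The Poisson number may exceed $2t_0$, which has probability at most $e^{(e-3)t_0}\le e^{-M}$. A point after time $t_0$ may be read. Each stream is read up to a time $Y\sim\mathrm{Bin}(J,1/N)$, and the rates sum to one, so this has probability at most $\E(Y-t_0)_+\le\E e^{Y-t_0}\le e^{-M}$. Finally a point of an overrated cell may be read, which has probability at most $e^{-M}J/N$. Thus
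\begin{equation}\label{eq:ideal}
\Pr(\text{the actual and ideal runs differ})\le200M^2m\,e^{-M}.
\end{equation}

\subsubsection{Convergence on one line}
For positive weights $\mu_i$ and positive numbers $f_i$ on a finite set $A$, put
\[
\Ent_A(f)=\sum_A\mu_if_i\log f_i-\Bigl(\sum_A\mu_if_i\Bigr)\log\frac{\sum_A\mu_if_i}{\sum_A\mu_i}.
\]
Let $\Psi(s,t)=(s-t)(\log s-\log t)$. This function is nonnegative and jointly convex.

\begin{lemma}\label{lem:mlsi}
Let $A$ be a finite interval of integers. Suppose that the numbers $s_i=\log(\mu_i/\mu_{i+1})$ satisfy $s_{i+1}=s_i+a^2$ and $s_i\ge-5M$, where $0<a\le1$. Then
\[
a^2\Ent_A(f)\le6M\sum_{i,i+1\in A}\mu_i\Psi(f_i,f_{i+1}).
\]
\end{lemma}
\begin{proof}
Let $U(s)=\max(2,3-s)$ and $V(s)=e^sU(s)$. Consider the chain on $A$ that jumps from $i$ to $i+1$ at rate $U_i=U(s_i)$ and back at rate $V_i=V(s_i)$. Rates of jumps that leave $A$ are zero. The chain is reversible for $\mu$. The function $U$ is nonincreasing with slope $-1$ on $(-\infty,1]$. The function $V$ is increasing with slope at least $1$ on $[-1,\infty)$. So for each edge $(i,i+1)$ both $U_i-U_{i+1}$ and $V_i-V_{i-1}$ are nonnegative. The first is at least $a^2$ if $s_i\le0$, and the second is at least $a^2$ if $s_i\ge0$.

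We can therefore couple two copies at $i$ and $i+1$ so that they move up together at rate $U_{i+1}$, move down together at rate $V_{i-1}$, and merge at rate at least $a^2$. The motion of the pair, with merging ignored, is reversible for the edge weights $\mu_iU_i$. Let $P_t$ be the semigroup of the chain and $\mathcal E(f)=\sum\mu_iU_i\Psi(f_i,f_{i+1})$. Jensen's inequality and $\Psi(s,s)=0$ give $\mathcal E(P_tf)\le e^{-a^2t}\mathcal E(f)$. Hence $\Ent_A(f)=\int_0^\infty\mathcal E(P_tf)\,dt\le\mathcal E(f)/a^2$. Finally $U_i\le3+5M\le6M$.\qed
\end{proof}

During step 2 the value $\ell$ stays on a lattice $\ell_i=\ell_0+ia^2$, $i\in\mathbb Z$. Put $u_i=(\ell_i-\log p(x))/a$, and let $\mu_i\propto e^{-u_i^2/2}$ be the lattice Gaussian of~\eqref{eq:lattice}. Since $\log(\mu_i/\mu_{i+1})=\ell_i-\log p(x)+a^2/2$, we have the detailed balance relation
\begin{equation}\label{eq:balance}
\mu_i\,p(x)=\mu_{i+1}\exp(\ell_{i+1}-a^2/2).
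\end{equation}

\begin{lemma}\label{lem:line}
Fix $x$ and the lattice. Let $h(t)$ be the entropy, relative to $\mu$, of the position at time $t$ of step 2 in the ideal run, and assume $h(0)<\infty$. If $x$ is overrated, then $h(1)\le h(0)$. Otherwise, with $\rho_x=p(x)a^2/(12M)$,
\[
h(1)\le(1-\rho_x)h(0)+p(x)\Bigl(\frac3M\,G_x^2\,\one\{G_x>M\}+2e^{-M}\Bigr).
\]
\end{lemma}
\begin{proof}
Without resets $\mu$ is invariant by~\eqref{eq:balance}, which proves the first claim. Now let $G=G_x\ge-M$. Identify $W$ with its finitely many lattice points. Let $O$ be the rest of the lattice, let $o\in W$ be the target of a reset, and put $b=\log(1/\mu_o)$.

As $\log p(x)\le0$, the window contains all points within $4M+G$ of $\log p(x)$. So~\eqref{eq:lattice} gives
\[
\mu(O)\le5\exp\Bigl(-\frac{(4M+G)^2}{2a^2}\Bigr),\qquad b\le\frac{(|G|+1)^2+4}{2a^2}.
\]
Since $4M+G\ge\max(3M,|G|+2M)$, it follows that
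\begin{equation}\label{eq:out}
e^b\mu(O)\le e^{-M},\qquad\text{and}\qquad e^{2b}\mu(O)\le e^{-M}\ \text{ if }G\le M.
\end{equation}
Let $\nu=f\mu$ be the law at time $t$. Put $h_O=\sum_O\nu_i\log f_i$ and
\[
B=h_O-b\,\nu(O)+e^{-M}.
\]
Sum the inequality $cf\le f\log f+e^c$ over $O$, for $c=b$ and for $c=2b$. By~\eqref{eq:out} we get $B\ge0$, and also $b\,\nu(O)\le B$ if $G\le M$.

We first bound $h$ from above. Let $A=\{i\in W:\ell_i\ge\log p(x)-5M\}$. It contains all lattice points within $3M$ of $\log p(x)$. So $-\log\mu(A)\le e^{-M}$ by~\eqref{eq:lattice}, and $\sum_A\nu_i\log f_i\le\Ent_A(f)+e^{-M}$. If $G\le M$, then $A=W$. If $G>M$, the points of $W\setminus A$ are within $5G$ of $\log p(x)$. In that case $b$, and $\log f_i\le\log(1/\mu_i)$ for $i\in W\setminus A$, are at most $13G^2/a^2$. In both cases
\begin{equation}\label{eq:hsplit}
h\le\Ent_A(f)+2B+e^{-M}+F,\qquad F=\frac{13G^2}{a^2}\one\{G>M\}.
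\end{equation}

Next we differentiate $h$. On $O$ each mass $\nu_i$ decays at rate $p(x)$, and the lost mass enters at $o$. On $W$ the law solves a finite linear system and is positive for $t>0$. By~\eqref{eq:balance},
\[
h'=-p(x)\sum_{i,i+1\in W}\mu_i\Psi(f_i,f_{i+1})+p(x)\bigl(\nu(O)\log f_o-h_O\bigr).
\]
Use Lemma~\ref{lem:mlsi} and $\log f_o\le b$, and then~\eqref{eq:hsplit} and $4\rho_x\le p(x)$:
\[
h'\le-2\rho_x\Ent_A(f)-p(x)B+p(x)e^{-M}\le-2\rho_x(h-F)+2p(x)e^{-M}.
\]
Integrate over $[0,1]$ and use $e^{-2\rho_x}\le1-\rho_x$.\qed
\end{proof}

\subsubsection{Convergence in all dimensions}
We now combine the lines.

\begin{lemma}\label{lem:relax}
The output of the ideal run of \textsc{Relax}$(q,m)$ satisfies
\[
H\bigl(\mathrm{Law}(Z)\,|\,\cN(\theta,C)\bigr)\le576\,m\bigl(\Delta(q)+e^{-M/2}\bigr).
\]
\end{lemma}
\begin{proof}
Use the coordinates $z=C^{-1/2}(Z-\theta)$ for the current $C$. Condition on the cells chosen in earlier rounds, and let $\nu$ be the law of $z$ at the start of a round. Step 1 replaces $\nu$ by $\nu'=\nu_t$, where $e^{2t}=1+\tau$. The stream segment used in step 2 is independent of $z$.

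Write $C^{1/2}\phi(x)=a_xe_x$ with $|e_x|=1$. By~\eqref{eq:C}, the eigenvalues of $\sum_xp(x)a_x^2e_xe_x^\top$ lie in $[1/(8m),1/m]$. The overrated cells contribute at most $\alpha e^{-M}\le1/(16m)$ in norm. Setting $\rho_x=0$ for those cells, we get
\begin{equation}\label{eq:frame}
\kappa\,\Id\preceq\frac1N\sum_x\rho_xe_xe_x^\top\preceq16\kappa\,\Id .
\end{equation}

Suppose that $x$ is chosen, and write $z=y+ue_x$ with $y\perp e_x$. Then $u=(\ell-\log p(x))/a_x$. By the chain rule, $H(\nu')$ is the sum of three relative entropies: that of $y$, that of $u\bmod a_x$ given $y$, and that of $u$ given both. Step 2 leaves the first two unchanged, and it acts on the third as in Lemma~\ref{lem:line}. The last two add up to $H_{e_x}(\nu')$. By Lemma~\ref{lem:mod}, applied for each $y$, the second is at most $\alpha I_{e_x}(\nu')+2e^{-M}$. So the entropy after the round is at most
\[
H(\nu')-\rho_xH_{e_x}(\nu')+\alpha\rho_xI_{e_x}(\nu')
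+p(x)\Bigl(\frac3M\,G_x^2\,\one\{G_x>M\}+3e^{-M}\Bigr).
\]
Average over $x$. By~\eqref{eq:frame}, Lemma~\ref{lem:lines} and~\eqref{eq:noise}, the first three terms give at most
\[
(1-\kappa)H(\nu')+\tfrac\tau4I(\nu')\le(1-\kappa)H(\nu).
\]
The last term gives $3(\Delta(q)/M+e^{-M})/N$.

The initial entropy is at most
\[
4m\,(\theta-\theta_0)^\top\Sigma(\theta-\theta_0)=4m\,\E_p\log^2(Np)\le4m(\log^2N+1),
\]
because $s\log^2s\le1$ on $(0,1]$. After $J=M/\kappa$ rounds the expected entropy is therefore at most
\[
4me^{-M}(\log^2N+1)+576\,m\bigl(\Delta(q)+Me^{-M}\bigr).
\]
Convexity removes the conditioning on the chosen cells, and~\eqref{eq:M} finishes the proof.\qed
\end{proof}

\subsection{Improving the reference}\label{sec:cover}

The uniform distribution is a good enough reference if we enlarge $M$ beyond $\log N$. For $k$ items that would cost powers of $k$. Instead we learn the reference. It only has to be not much smaller than $p$, which is far easier to achieve than being close to $p$.

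For $y\in\R^d$ let $p_y$ be the distribution proportional to $e^{y\cdot\phi}$. Put
\[
R=\lceil\log_2\log(3N)\rceil+1,\qquad n_1=150000\,RL,\qquad D_j=2^{j-1}M .
\]
For large $A_0$ we have $c:=\log\bigl(n_1(R+2)\bigr)\le M/8$.

The procedure \textsc{Cover}$(Z,C)$ takes fresh samples $X_1,\dots,X_{n_1}$. For each $j=0,\dots,R-1$ it puts $\sigma_j^2=D_j/(2\alpha)$, starts from the probability measure $w_0=\cN(Z,\sigma_j^2C)$, and computes
\[
q_t=\int p_y\,w_{t-1}(dy),\qquad
w_t(dy)=\frac{1+p_y(X_t)/(n_1q_t(X_t))}{1+1/n_1}\;w_{t-1}(dy)
\]
for $t=1,\dots,n_1$. Each $w_t$ is a probability measure. Let $q^{(j)}$ be the average of $q_1,\dots,q_{n_1}$. The output $q'$ is the average of $R+2$ distributions: the $q^{(j)}$, the distribution $p_Z$, and the uniform distribution.

\begin{lemma}\label{lem:cover}
Let $C$ be a fixed positive definite matrix with $\phi(x)^\top C\phi(x)\le\alpha\le1$ for all $x$. If $H(\mathrm{Law}(Z)\,|\,\cN(\theta,C))\le h$, then
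\[
\E\Delta(q')\le\frac{128R\,\alpha h}{n_1}+8M^2e^{-M/2}.
\]
\end{lemma}
\begin{proof}
By Fact~\ref{fact}(c) we can couple $Z$ with $T\sim\cN(\theta,C)$, independently of the fresh samples, so that $\lambda=\sqrt\alpha\,|C^{-1/2}(Z-T)|$ has $\E\lambda^2\le2\alpha h$. Put $g=\log(p_T/q')$ and $\zeta=\log(p/p_T)$. If $g+\zeta>M$, then $\max(g,\zeta)\ge(g+\zeta)/2>M/2$. Hence
\begin{equation}\label{eq:split}
\Delta(q')\le4\,\E_p\bigl[g^2\one\{g>M/2\}\bigr]+4\,\E_p\bigl[\zeta^2\one\{\zeta>M/2\}\bigr].
\end{equation}
For each $x$ we have $\E e^{\zeta(x)}=\sum_{x'}p(x')\,\E e^{(T-\theta)\cdot(\phi(x')-\phi(x))}\le e^{2\alpha}\le8$. Since $s^2e^{-s}$ decreases for $s\ge2$, the second term of~\eqref{eq:split} has expectation at most $8M^2e^{-M/2}$.

For the first term, condition on $(Z,T)$ and fix $j$. Let $\pi=\cN(T,\sigma_j^2C)$, so that $H(\pi\,|\,w_0)=\lambda^2/D_j$. The variational inequality, applied to $\log(dw_{n_1}/dw_0)$, gives
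\[
\sum_{t=1}^{n_1}\E_{y\sim\pi}\log\Bigl(1+\frac{p_y(X_t)}{n_1q_t(X_t)}\Bigr)\le\frac{\lambda^2}{D_j}+1 .
\]
Jensen's inequality for the normalizing constant of $p_y$ shows that
$\E_{y\sim\pi}\log p_y(x)\ge\log p_T(x)-\sigma_j^2\alpha/2=\log p_T(x)-D_j/4$.
Now use $\log(1+e^s)\ge s_+$, the independence of $X_t$ and $q_t$, and convexity in $q_t$. We obtain
\begin{equation}\label{eq:batch}
\E\sum_xp(x)\Bigl(\log\frac{p_T(x)}{n_1q^{(j)}(x)}-\frac{D_j}4\Bigr)_{\!+}\le\frac1{n_1}\Bigl(\frac{\lambda^2}{D_j}+1\Bigr).
\end{equation}
If $g(x)>D_j$, the bracket on the left is at least $g(x)-c-D_j/4\ge D_j/2$.

Because $q'$ contains $p_Z$, we always have $g\le2\lambda+c$. So either $\{g>D_j\}$ is surely empty, or $\lambda\ge3D_j/8$, in which case $\lambda^2/D_j\ge1$. In both cases~\eqref{eq:batch} gives
\[
\E\,p\{g>D_j\}\le\frac{4\lambda^2}{n_1D_j^2}.
\]
Because $q'$ contains the uniform distribution, $g\le\log N+c\le D_R$. Thus $g^2\one\{g>M/2\}\le\sum_{j<R}4D_j^2\one\{g>D_j\}$. So the first term of~\eqref{eq:split} has conditional expectation at most $64R\lambda^2/n_1$. Average over $(Z,T)$.\qed
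\end{proof}

\subsection{The Gaussian estimate}\label{sec:main}

\begin{proof}[of Theorem~\ref{thm:gauss}]
Let $S$ be the average of $\phi\phi^\top$ over $8LM$ samples. The matrix Chernoff bound~\cite{Tropp} says that the average of $n$ independent positive semidefinite $d\times d$ matrices, with mean $\Id$ and norm at most $L$, has its spectrum in $[1/2,2]$ except with probability $2de^{-n/(8L)}$. So $\Sigma/2\preceq S\preceq2\Sigma$ except with probability $2de^{-M}\le\delta$. If $S$ is singular, return $(0,\Id)$. From now on fix an $S$ that satisfies these bounds.

Let $m_0=100ML$, and let $q^{[0]}$ be uniform. For $i=0,\dots,M-1$, apply \textsc{Cover} to the output of \textsc{Relax}$(q^{[i]},m_0)$, with $\alpha=L/m_0$, and call the result $q^{[i+1]}$. Finally return the output of \textsc{Relax}$(q^{[M]},m_1)$, where $m_1=\max(m^*,m_0)$. Every call uses fresh samples. Their total number is
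\[
\cO\bigl(M(M^2m_0+n_1)+M^2m_1\bigr)=\cO(LM^4+m^*M^2).
\]
The returned $C$ is a fixed multiple of $S^{-1}$, and $C\preceq\Sigma^{-1}/m^*$ by~\eqref{eq:C}.

Suppose first that all runs are ideal. Lemmas~\ref{lem:relax} and~\ref{lem:cover}, applied conditionally on $q^{[i]}$, give
\begin{align*}
\E\Delta(q^{[i+1]})
&\le\frac{128\cdot576\,RL}{n_1}\bigl(\E\Delta(q^{[i]})+e^{-M/2}\bigr)+8M^2e^{-M/2}\\
&\le\tfrac12\,\E\Delta(q^{[i]})+9M^2e^{-M/2}.
\end{align*}
Since $\Delta(q^{[0]})\le\log^2N$, for large $A_0$ we get
\[
\E\Delta(q^{[M]})\le2^{-M}\log^2N+18M^2e^{-M/2}\le e^{-M/3}.
\]
By Lemma~\ref{lem:relax} and convexity, the final $Z$ has entropy at most $1152\,m_1e^{-M/3}$ relative to $\cN(\theta,C)$. This is at most $\delta^2/2$ for large $A_0$, because $m_1\le100Mm^*$. By Pinsker's inequality the total variation distance is at most $\delta/2$. By~\eqref{eq:ideal}, passing to the actual runs adds at most $200(M+1)M^2m_1e^{-M}\le\delta/2$.\qed
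\end{proof}

\begin{proof}[of Theorem~\ref{thm:events}]
Apply Theorem~\ref{thm:gauss} with error $\delta/3$ and with $m=\lceil32L\varepsilon^{-2}\log(6Q/\delta)\rceil$. This uses the stated number of samples. Return
\[
\hat p(x)=\exp\bigl(Z\cdot\phi(x)-\tfrac12\phi(x)^\top C\phi(x)\bigr).
\]
At a cost of $2\delta/3$ in probability, we may assume that $Z=\theta+C^{1/2}g$ with $g\sim\gamma$, and that the vectors $\xi_x=C^{1/2}\phi(x)$ satisfy $|\xi_x|^2\le\alpha=L/m$. For a nonempty event $E$,
\[
\log\frac{\hat p(E)}{p(E)}=\log\sum_{x\in E}p(x\mid E)\,e^{g\cdot\xi_x-|\xi_x|^2/2}.
\]
This function of $g$ is $\sqrt\alpha$-Lipschitz. By Jensen's inequality its mean lies in $[-\alpha/2,0]$. By Gaussian concentration it is within $\varepsilon/4$ of its mean except with probability $2e^{-\varepsilon^2/(32\alpha)}\le\delta/(3Q)$. Its absolute value is then at most $\varepsilon/2$, which gives the factor $1\pm\varepsilon$. A union bound over the events finishes the proof.\qed
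\end{proof}

\section{Lower Bounds}\label{sec:lower}

{\bf Overview of bounds.}
We first compare our estimator with all other estimators, by a two-point argument. We then compare it with the plug-in estimate on a transaction of zero support.

\subsection{Arbitrary estimators}

\begin{proof}[of Theorem~\ref{thm:lower}]
Write $L=L(p)$, and let $K(x_0)=L$. Splitting off the constants in~\eqref{eq:var} gives an $f\in\cV$ with $\E_pf=0$, $\E_pf^2=1$ and $|f|\le f(x_0)=\sqrt{L-1}$. Put $h=4\varepsilon f/\sqrt{L-1}$ and $p'=pe^h/\E_pe^h$. Then $p'$ is in the model. Since $|h|\le1$,
\[
H(p\,|\,p')=\log\E_pe^h\le\E_ph^2=\frac{16\varepsilon^2}{L-1}\le\varepsilon .
\]
Thus $p'\ge e^{-5\varepsilon}p\ge p/2$, so $L(p')\le2L$. Also $p'(x_0)/p(x_0)\ge e^{3\varepsilon}>\frac{1+\varepsilon}{1-\varepsilon}$, so no answer is correct for both distributions. The laws of $n$ samples must then be at total variation distance at least $1/3$. Pinsker's inequality gives $nH(p\,|\,p')\ge2/9$.\qed
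\end{proof}

\subsection{Plug-in maxent on a zero-support transaction}

\begin{proof}[of Theorem~\ref{thm:plugin}]
The items are the nonzero vectors $y\in\mathbb F_2^{2j}$. Each $c\in\mathbb F_2^{2j}$ gives the transaction $\{y:c\cdot y=1\}$. The transaction $*$ is $\{y:y_1y_2+\dots+y_{2j-1}y_{2j}=1\}$. After an invertible linear change, the feature vectors are the characters $\phi(c)=((-1)^{c\cdot y})_y$ and the bent function $\phi(*)=((-1)^{y_1y_2+\dots+y_{2j-1}y_{2j}})_y$. Here the coordinate $y=0$ is the constant feature. The Fourier expansion of the bent function reads
\[
\phi(*)=\sum_cw_c\,\phi(c),\qquad w_c=\pm d^{-1/2},\qquad\sum_cw_c=1 .
\]
So the model is defined by the single relation $\log p(*)=\sum_cw_c\log p(c)$. Let $A_+$ and $A_-$ be the sets where $w_c$ is positive and negative. They have sizes $(d\pm\sqrt d)/2$. Take
\[
p(c)=\frac sd\ \text{ on }A_+,\qquad p(c)=\frac{2s}d\ \text{ on }A_-,\qquad p(*)=\frac sd\,2^{-(\sqrt d-1)/2},
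\]
where $s\in[1/2,1]$ normalizes. By~\eqref{eq:var}, $K(c)\le1/p(c)\le2d$ and $K(*)\le\sum_cw_c^2/p(c)\le2d$.

Write the observed frequency of $c$ as $f_c=p(c)(1+\epsilon_c)$. With probability $1-o(1)$ the cell $*$ is not observed and, by Chernoff bounds, all $|\epsilon_c|\le0.01$. The distributions with the observed feature means then give mass $t$ to $*$ and mass $f_c-w_ct$ to $c$. Some of them are strictly positive, so the entropy is maximized at a $t>0$ with
\[
\log t=\sum_cw_c\log(f_c-w_ct)\le\sum_cw_c\log f_c .
\]
Therefore
\begin{equation}\label{eq:bias}
\log\frac t{p(*)}\le\sum_cw_c\epsilon_c-\frac1{\sqrt d}\Bigl(0.49\sum_{A_+}\epsilon_c^2-0.51\sum_{A_-}\epsilon_c^2\Bigr).
\end{equation}
The first sum has mean zero and variance at most $2d/n=o(1)$. The other two have means $(1+o(1))d^2/(2sn)$ and $(1+o(1))d^2/(4sn)$. To bound their variances, let $Y_c=\one\{X=c\}/p(c)-1$ for $X\sim p$. Then
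\[
\Cov(\epsilon_c^2,\epsilon_{c'}^2)=n^{-3}\bigl(2(n-1)(\E Y_cY_{c'})^2+\Cov(Y_c^2,Y_{c'}^2)\bigr).
\]
This is $\cO(d^2/n^2)$ for $c=c'$. For $c\ne c'$ it is at most $2/n^2$, since $\E Y_cY_{c'}=-1$ and the last covariance is nonpositive. So both sums have variance $\cO(d^3/n^2)$, and by Chebyshev's inequality they are within a factor $1+o(1)$ of their means with probability $1-o(1)$. As $0.49/2-0.51/4>1/10$, the right side of~\eqref{eq:bias} is at most $1-d^{3/2}/(10n)$ with probability $1-o(1)$.\qed
\end{proof}

\end{document}
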